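# Near-optimal stochastic path planning in the plane when limited by a disambiguation budget

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent must travel from $s$ to $t$ among obstacles that are independently passable with known probabilities, and it may disambiguate at most $k$ of them on the way. Blatz, Fishkind and Priebe solved a parallel-edge case of this problem. We treat all undirected planar graphs. For a graph of size $n$ we find a policy within a factor $1+\varepsilon$ of the best adaptive policy, with the same budget, in $(\varepsilon^{-1}\log n\rho)^{2^{O(k)}}n^{O(1)}$ operations. Here $\rho<\infty$ is the ratio of the zero-risk $s,t$ distance to the obstacle-free distance. For polynomially bounded $\rho$ the bound is $(2/\varepsilon)^{2^{O(k)}}n^{O(1)}$, so the exponent of $n$ depends on neither $k$ nor $\varepsilon$. We obtain the latter bound also for the continuous random disambiguation path problem among $n$ congruent, arbitrarily overlapping disks, when $s$ and $t$ are at least one radius apart and are joined by a zero-risk route. For graphs we prove three lower bounds. Unless FPT = W[1], neither planarity nor approximation can be dropped, and under the Exponential Time Hypothesis the exponent $2^{O(k)}$ cannot be lowered to $2^{o(k)}$.

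**Keywords** Canadian traveller problem · Random disambiguation path · Parameterized approximation scheme · Planar separator

## 1 The problem

Let $G=(V,E)$ be a finite undirected graph with edge lengths in $[0,\infty]$, and let $s,t\in V$. Let $\mathcal A$ be a set of *obstacles*, each with a *probability* $p_\alpha\in(0,1]$ and a *fee* $c_\alpha\ge0$. Each vertex $v$ has a *label* $\sigma(v)\subseteq\mathcal A$, consisting of the obstacles that cover it, and a set $\tau(v)\subseteq\mathcal A$ of obstacles that can be *tested* (disambiguated) there.

For $S\subseteq\mathcal A$, let $d_S$ denote distance in the subgraph induced by the vertices with $\sigma(v)\subseteq S$. We assume $0<d_{\mathcal A}(s,t)\le d_\emptyset(s,t)<\infty$, so that $s$ and $t$ have empty labels. Scale lengths and fees so that $d_{\mathcal A}(s,t)=1$, and put $\rho:=d_\emptyset(s,t)$ and $n:=|V|+|E|+|\mathcal A|$.

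A *policy with budget* $k\ge1$ is a rooted binary tree of depth at most $k$. Each inner node $\nu$ carries a vertex $v_\nu$ and an obstacle $\alpha_\nu\in\tau(v_\nu)$. It has a success child, taken with probability $p_{\alpha_\nu}$, and a failure child. Each leaf carries $t$, and no obstacle occurs twice on a branch.

Let $P_\nu$ be the probability of reaching $\nu$, and let $S_\nu$ be the set of obstacles tested successfully before $\nu$. The *leg* of $\nu$ has length $\ell_\nu:=d_{S_\nu}(u,v_\nu)$, where $u$ is the vertex of the parent ($u=s$ at the root). All legs must be finite. With $c_\nu$ the fee paid at $\nu$ (zero at a leaf), the problem is

$$\text{minimize}\quad \sum_\nu P_\nu(\ell_\nu+c_\nu)\quad\text{over all policies with budget }k. \tag{1}$$

In words, the agent may enter only obstacles that it has found passable. It may backtrack, reuse what it has opened, and base each decision on everything it has seen. Two cases concern us.

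- In the *graph problem*, some edges of a graph are probabilistic, and such an edge must be tested from one of its ends before use. To fit (1), subdivide the edge by a vertex covered by an obstacle of its own.
- In the *disk problem*, the obstacles are open unit disks with distinct centers, and a disk is tested from its boundary. Vertices and paths are replaced by points and rectifiable curves in the plane.

Theorems 7 and 9 are our main results. They give approximation schemes for the planar graph problem and for the disk problem. Each uses $(2/\varepsilon)^{2^{O(k)}}n^{O(1)}$ operations, provided that $\rho\le n^{O(1)}$ in the first case and $|s-t|\ge1$ in the second. Theorems 11 and 12 give the lower bounds. Sects. 1.1 and 1.2 describe earlier work and are not needed for the proofs in Sect. 2.

### 1.1 The problem is a budgeted form of the Canadian Traveller and random disambiguation path problems

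Without fees or a budget, the graph problem is the stochastic Canadian Traveller Problem (Andreatta and Romeo 1988; Papadimitriou and Yannakakis 1991), which is PSPACE-complete (Fried et al. 2013).

Blatz et al. (2010) imposed a budget and gave an exact greedy algorithm for parallel $s,t$ edges, where a successful test commits the agent to the edge. Their instance with fallback length $l_0$ and probabilistic edges $(p_i,l_i)$ is a two-vertex case of (1): give edge $i$ length $1$ and fee $p_il_i$, and give the fallback length $1+l_0$.

The disk problem is the minefield model of Priebe et al. (2005) and Fishkind et al. (2007). It has mainly been attacked with heuristics and surrogate costs, some of them optimal on special instances (Aksakalli et al. 2011; Zhou and Ceyhan 2025). On a graph, dynamic programming over all states of knowledge takes $n^{O(k)}$ time. For neither planar graphs nor disks do we know of an earlier approximation scheme whose exponent is independent of $k$.

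### 1.2 The problem is a stochastic form of obstacle removal

When every $p_\alpha=1$, the task is to find a short path that meets at most $k$ obstacles. The *existence* of such a path is fixed-parameter tractable for unit disks (Korman et al. 2018) and for all connected obstacles in the plane (Eiben and Lokshtanov 2020). Finding a shortest one among connected obstacles is W[1]-hard (Eiben and Kanj 2018). Those papers seek one path. We must choose up to $2^k$ walks that share their tests, and must control lengths on many scales at once.

Several of our tools are borrowed:

- path separators with portals (Lipton and Tarjan 1979; Thorup 2004);
- color coding (Alon et al. 1995), with hashing modulo a prime (Fredman et al. 1984);
- the idea of running separators through Voronoi cells (Marx and Pilipczuk 2015).

Proposition 8 is in the spirit of a re-entry bound of Bereg and Kirkpatrick (2009). The central new step is Proposition 4. It gives a separator that either splits an optimal policy at negligible cost, or names a short list containing an obstacle that the policy tests.

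## 2 The results

We count arithmetic operations and comparisons on real numbers. For disks we also allow square roots, trigonometric functions and their inverses. Throughout, $0<\varepsilon\le1$ and logarithms are to base $2$.

Call an instance of (1) a *planar scene* if $G$ is planar and conditions (S1)–(S3) below hold. For every $A\subseteq\mathcal A$ we must be able to assign, in polynomial time, an *owner* in $\sigma(v)\setminus A$ to each vertex $v$ with $\sigma(v)\not\subseteq A$. The other vertices are *free*, and the vertices owned by $\alpha$ form its *territory*.

- **(S1)** Every nonempty territory induces a connected subgraph.
- **(S2)** If $\alpha\in(\sigma(v)\cup\tau(v))\setminus A$, there is a path from $v$ to the territory of $\alpha$ whose vertices other than $v$ are all owned by members of $\sigma(v)\cup\{\alpha\}$.
- **(S3)** Suppose each of $u,v$ is $s$, $t$, or a vertex where a test is possible. If $d_S(u,v)<\infty$, then some path attaining this distance changes label at most $\kappa|S|$ times.

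Here $\kappa$ is a fixed positive integer. Edges of infinite length may be used in (S1) and (S2).

**Example 1** The graph problem on a planar graph is a planar scene with $\kappa=2$. Each territory is one subdividing vertex, and it is adjacent to both places where its edge can be tested.

Fix a planar scene. For a node $\nu$ of a policy, let $w_\nu$ be the total length of the legs from the root down to and including that of $\nu$. Put $\Lambda:=2^k\rho$.

**Proposition 2** *Some optimal policy satisfies $\ell_\nu+c_\nu\le\Lambda$ and $1+w_\nu\le2\Lambda$ for all $\nu$.*

*Proof* Take an optimal policy with the fewest nodes, and let $w$ be the distance walked before the leg of $\nu$. The agent could retrace its steps and then take the zero-risk route. Hence $\ell_\nu+c_\nu\le w+\rho$, since otherwise the subtree of $\nu$ could be replaced by a leaf. Thus $w+\rho$ at most doubles with each leg. There are at most $k+1$ legs on a branch and $\rho\ge1$, so both bounds follow. □

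Call this policy the *target*. It is used only in the analysis. Its cost is $C\ge1$, and the set $\mathcal K$ of obstacles tested anywhere in it has fewer than $2^k$ members. Put

$$h:=\kappa k,\qquad H:=(h+1)(k+1),\qquad m:=2^{k+1}(h+1),$$
$$\delta:=\frac{\varepsilon}{100(H+2^{k+1})},\qquad \theta:=\frac{\delta}{4^{k+1}\Lambda}.$$

A *station* is a pair $a=(v,\beta)$ with $|\sigma(v)|\le k$ and $\beta\in\tau(v)\cup\{\bot\}$, where $\bot$ means that no test is made. Its obstacles are $\mathrm{ob}(a):=(\sigma(v)\cup\{\beta\})\setminus\{\bot\}$. There are at most $n^2$ stations. Write
$$\mathrm{dist}(u,v):=d_{\sigma(u)\cup\sigma(v)}(u,v).$$

A *hop* is a path whose vertices, except possibly the last, all have the same label. By (S3), each leg of the target can be cut into at most $h+1$ hops. A trivial leg counts as one hop.

The hops are then the edges of a rooted tree with at most $m$ nodes, which we call *slots*. Slot $i$ is occupied by a station $a_i^*=(v_i^*,\beta_i^*)$. We take $\beta_i^*=\alpha_\nu$ at the end of the leg of an inner node $\nu$, and $\beta_i^*=\bot$ elsewhere. For a hop $e$ in the leg of $\nu$, let $\ell_e$ be its length and let $w_e:=w_\nu$. All labels on hops are subsets of $\mathcal K$.

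Now fix $A\subseteq\mathcal A$. An edge is a *border* unless its ends have the same owner, or are free and have the same label. The *price* of a walk from $s$ starts at $1$ and changes as follows:

- a border multiplies it by $1+\delta$;
- an edge inside a territory leaves it unchanged;
- any other edge adds its length.

Let $g(v)$ be the least price of a walk to $v$. These updates are increasing functions that never lower the price. Hence Dijkstra's algorithm computes $g$, together with a tree whose root paths attain it. Let $G_A$ be the subgraph induced by $\{v:g(v)\le4\Lambda\}$, and let $T_A$ be its resulting spanning tree, rooted at $s$.

**Proposition 3** *Let $z$ lie on a hop $e$ of the target, or be reachable from that hop by a walk whose vertices after the first are all owned by members of $\mathcal K$. Then $g(z)\le2(1+w_e)$, and so $z\in G_A$.*

*Proof* Follow the target from $s$ to the hop, and continue to $z$. For each $\alpha\in\mathcal K\setminus A$ in turn, replace the portion between the first and last visits to its territory by a path inside that territory. This is possible by (S1). Afterwards each territory is visited in at most one interval, so at most $2^{k+1}$ borders of the walk have an owned end.

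The edges with two free ends all come from the target's walk. Their total length is at most $w_e$, and at most $H$ of them are borders. The price is therefore at most $(1+\delta)^{H+2^{k+1}}(1+w_e)\le2(1+w_e)\le4\Lambda$. □

We use the following separator theorem (Lipton and Tarjan 1979, in the form of Thorup 2004). Given a planar graph with a rooted spanning tree and nonnegative vertex weights, one can find in polynomial time three root paths whose removal leaves components of at most half the total weight each.

**Proposition 4** *Let $A\subseteq\mathcal A$, and let $F$ be a set of at least two stations. Without knowing the target, and in time polynomial in $n$, $1/\delta$ and $\log\Lambda$, we can compute*

- *a partition $F=F_1\cup F_2$ with $|F_1|,|F_2|\le\frac23|F|$, and*
- *sets $X\subseteq\mathcal A\setminus A$ and $Z\subseteq V$, each of size at most $3(1+\log_{1+\delta}4\Lambda)$,*

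*with the following property. If $X\cap\mathcal K=\emptyset$, then whenever $a_i^*\in F_1$ and $a_j^*\in F_2$:*

*(i) $\mathrm{ob}(a_i^*)\cap\mathrm{ob}(a_j^*)\subseteq A$.*

*(ii) If a hop $e$ joins slots $i$ and $j$, then some $z\in Z$ satisfies $\sigma(z)\subseteq A\cap(\sigma(v_i^*)\cup\sigma(v_j^*))$ and*
$$\mathrm{dist}(v_i^*,z)+\mathrm{dist}(z,v_j^*)\le\ell_e+4\delta(1+w_e).$$

*Proof* Give each station $(v,\beta)$ a *seat*. If $\beta\notin A\cup\{\bot\}$, the seat is a fixed vertex in the territory of $\beta$, which is nonempty by (S2). Otherwise the seat is $v$. Weight each vertex of $G_A$ by the number of stations of $F$ seated there. Let $Y$ be the union of three separating root paths of $T_A$.

The stations seated in any one component of $G_A-Y$ form a *part*, and every remaining station is a part by itself. No part exceeds $|F|/2$. If some part has size at least $|F|/3$, take it as $F_1$. Otherwise add parts to $F_1$ until its size first reaches $|F|/3$. Let $F_2$ be the rest.

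Cut each of the three paths into maximal *pieces* on which $\lfloor\log_{1+\delta}g\rfloor$ is constant. This integer is nondecreasing along a root path and increases at every border. So each piece either has a single owner, or is free with a single label. Let $X$ be the set of owners of pieces. Let $Z$ be the set of first vertices of free pieces, which we call *portals*. The size bounds follow. If $y$ lies in a free piece with portal $z$, the subpath between them has length
$$g(y)-g(z)\le\delta g(y). \tag{2}$$

Suppose that $X\cap\mathcal K=\emptyset$. Then no vertex of $Y$ is owned by a member of $\mathcal K$. We claim two facts about each target station $a=(v,\beta)$:

- for each $\alpha\in\mathrm{ob}(a)\setminus A$, the territory of $\alpha$ and the seat of $a$ lie in one component of $G_A-Y$;
- if $v\notin Y$, then $v$ and the seat of $a$ lie in one component of $G_A-Y$.

For such an $\alpha$, consider the path in (S2) together with the territory of $\alpha$. By Proposition 3 this set lies in $G_A$, and it avoids $Y$ except possibly at $v$.

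If $v$ is owned, then $v\notin Y$. All these territories, and the seat, then lie in the component of $v$. If $v$ is free, then $\mathrm{ob}(a)\setminus A$ is empty or equals $\{\beta\}$. In the first case the seat is $v$. In the second case the seat lies in the territory of $\beta$, and the path in (S2) joins $v$ to that territory. This proves the claim.

Stations in different sets $F_1,F_2$ are not seated in a common component, so the first fact gives (i).

For (ii), the hop $e$ lies in $G_A$, so by the second fact it meets $Y$ at some vertex $y$. Since $\sigma(y)\subseteq\mathcal K$, this vertex is free. The portal $z$ of its piece has $\sigma(z)=\sigma(y)\subseteq A$, and this label equals $\sigma(v_i^*)$ or $\sigma(v_j^*)$. From either end of $e$, follow $e$ to $y$ and then follow the piece to $z$. This walk uses only the label of that end and the label of $z$. Now apply (2) and Proposition 3. □

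Next we describe the target coarsely enough that its description can be guessed. The *grid* consists of $\theta,\theta(1+\delta),\theta(1+\delta)^2,\ldots$, up to the first term that is at least $4\Lambda$. Let $\hat x$ be the least grid value that is at least $x$, or $\infty$ if there is none. For $0\le x\le4\Lambda$ we have $\hat x\le(1+\delta)x+\theta$.

Number the obstacles by integers at most $n$. For a prime $q$, the *color* of $\alpha$ is
$$\bigl(\alpha\bmod q,\ \widehat{p_\alpha},\ \widehat{1-p_\alpha},\ \widehat{c_\alpha}\bigr).$$
A set of obstacles is *colorful* if its members have distinct colors. The product of the pairwise differences in $\mathcal K$ has fewer than $4^k\log n$ prime factors. Hence one of the first $\lceil4^k\log n\rceil$ primes makes $\mathcal K$ colorful. Fix such a prime for the analysis.

The *type* of a station $(v,\beta)$ records the set of colors in $\sigma(v)$, the color of $\beta$ (or $\bot$), and whether $v$ is $s$, $t$, or neither. A *blueprint* is a rooted tree of at most $m$ slots, with a type at each slot and a grid value $B_e$ on each edge. The children of a testing slot are marked as success and failure.

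A *realization* of a blueprint places a station $a_i=(v_i,\beta_i)$ of the prescribed type in each slot. We require that $\bigcup_i\mathrm{ob}(a_i)$ be colorful and that $\mathrm{dist}(v_i,v_j)\le B_e$ for each edge $e=ij$.

The *target blueprint* has the target's slots and types, with $B_e$ equal to $\ell_e+10\delta(1+w_e)$ rounded up to the grid. Since $\ell_e\le w_e$ and $\theta\le\delta$,
$$\ell_e+10\delta(1+w_e)\le B_e\le\ell_e+21\delta(1+w_e). \tag{3}$$

**Proposition 5** *The testing stations of any realization of the target blueprint form a policy with budget $k$ and cost at most $(1+\varepsilon)C$.*

*Proof* The new policy has the same decision tree as the target, and we mark its data with primes. The obstacle $\alpha'_\nu$ has the color of $\alpha_\nu$, so no obstacle is repeated on a branch.

Let slot $i$ lie on the leg of $\nu$. Each member of $\sigma(v_i)$ has the color of a member of $S'_\nu$, and by colorfulness it is that member. Thus $\sigma(v_i)\subseteq S'_\nu$, and $\ell'_\nu$ is at most the sum of the $B_e$ along the leg. By (3) and Proposition 2,
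$$\ell'_\nu+c'_\nu\le(1+\delta)(\ell_\nu+c_\nu)+22(h+1)\delta(1+w_\nu)\le2\Lambda .$$

Each factor $x$ of $P_\nu$ is replaced by a number at most $(1+\delta)(x+\theta)$. Expanding the product gives $P'_\nu\le(1+\delta)^k(P_\nu+2^k\theta)$.

The descendants of a node $\mu$ at any one depth have total probability at most $P_\mu$. Hence $\sum P_\nu\le k+1$ and $\sum P_\nu w_\nu\le(k+1)C$. There are fewer than $2^{k+1}$ nodes and $C\ge1$, so the new cost is at most
$$(1+\delta)^k\bigl[(1+\delta)C+22H\delta(1+C)+\delta\bigr]\le e^{47H\delta}C\le(1+\varepsilon)C.\qquad\square$$

To search for a realization we build a *splitting tree*, whose nodes carry pairs $(F,A)$. The root carries the set of all stations and $A=\emptyset$. A node with $|F|=1$ is a leaf. At any other node we apply Proposition 4. Its children are $(F_1,A)$ and $(F_2,A)$ and, if $|A|<2^k$, also $(F,A\cup\{\alpha\})$ for each $\alpha\in X$.

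Fix a blueprint. A *request* at a node consists of a set $I$ of slots and, for each blueprint edge with exactly one end $i$ in $I$, a demand "$\mathrm{dist}(v_i,z)\le L$". Here $z$ is a portal of a proper ancestor and $L$ is a grid value. An *answer* places stations of $F$, of the prescribed types, in the slots of $I$, so that

- (a) $A\cup\bigcup_{i\in I}\mathrm{ob}(a_i)$ is colorful;
- (b) the bounds $B_e$ hold on all edges inside $I$;
- (c) all the demands hold.

The procedure FILL works upward from the leaves and stores at most one answer to each request. At a leaf it examines the only possible placement. At any other node it examines two kinds of candidates:

1. An answer stored for the same request at a child $(F,A\cup\{\alpha\})$.
2. A union of answers stored at $(F_1,A)$ and $(F_2,A)$. Here it tries every partition $I=I_1\cup I_2$ and, for each edge $ij$ between the two sets, every $z\in Z$ and all grid values $L_1,L_2$. The children inherit the old demands on their slots, and receive the new demands $\mathrm{dist}(v_i,z)\le L_1$ and $\mathrm{dist}(v_j,z)\le L_2$.

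It stores a candidate that satisfies (a)–(c), if there is one. An answer at the root with $I$ equal to all slots is a realization.

**Proposition 6** *For the target blueprint,* FILL *finds a realization.*

*Proof* Call a request at $(F,A)$ *genuine* if $A\subseteq\mathcal K$ and the target's stations answer it. The request at the root for all slots is genuine. We show by induction from the leaves that every genuine request gets a stored answer. This is clear at a leaf.

If some $\alpha$ lies in $X\cap\mathcal K$, then the child $(F,A\cup\{\alpha\})$ exists and the request is genuine there. Any answer at that child is also an answer here.

Otherwise the conclusions of Proposition 4 hold. Partition $I$ according to whether $a_i^*$ lies in $F_1$ or $F_2$. For each crossing edge $e=ij$, take the portal $z$ from (ii), and round its two distances up to grid values $L_1,L_2$. By (3),
$$L_1+L_2\le(1+\delta)\bigl(\ell_e+4\delta(1+w_e)\bigr)+2\theta\le B_e.$$
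Both child requests are genuine, so both have stored answers. These may differ from the target's stations, and we must check that their union is an answer.

Suppose that an obstacle from one answer has the same color as an obstacle from the other. By the types, this color occurs at target stations on both sides. Since $\mathcal K$ is colorful, (i) shows that it is the color of a member of $A$. By (a) at the children, both obstacles equal that member. This proves (a).

For a crossing edge $ij$, each member of $\sigma(z)$ lies in $A$ and has a color that occurs in $\sigma(v_i)\cup\sigma(v_j)$. By (a), $\sigma(z)\subseteq\sigma(v_i)\cup\sigma(v_j)$. Joining the two demanded paths at $z$ therefore gives $\mathrm{dist}(v_i,v_j)\le L_1+L_2\le B_e$. The rest of (b), and (c), are inherited from the children. □

**algorithm** PLANAR POLICY$(G,k,\varepsilon)$

> build the splitting tree
> **foreach** of the first $\lceil4^k\log n\rceil$ primes, and each blueprint, **do**
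>   run FILL
>   **if** it finds a realization that defines a policy with budget $k$ **then** evaluate (1)
> **endfor**
> **return** the cheapest policy evaluated

**Theorem 7** *On every planar scene, and in particular for the graph problem on every planar graph,* PLANAR POLICY *returns a policy with budget $k$ whose cost is at most $1+\varepsilon$ times the optimum. It uses $(\varepsilon^{-1}\log n\rho)^{2^{O(k)}}n^{O(1)}$ operations. If $\rho\le n^{O(1)}$, this is $(2/\varepsilon)^{2^{O(k)}}n^{O(1)}$.*

*Proof* The guarantee follows from Propositions 5 and 6.

There is a number $b$, polynomial in $2^k$, $1/\varepsilon$ and $\log n\rho$, that bounds $m$, the numbers of primes, colors and grid values, each $|X|$ and $|Z|$, and the depth of the splitting tree.

A node of that tree is determined by one station in its set $F$, its depth, and the positions and choices of the at most $2^k$ steps that enlarged $A$. So the tree has $n^2b^{O(2^k)}$ nodes. There are $b^{O(km)}$ blueprints, $b^{O(m)}$ requests at each node, and $b^{O(m)}$ candidates for each request. Checking a candidate or evaluating a policy takes $(bn)^{O(1)}$ operations. The total is $b^{O(km)}n^{O(1)}$, which is the first bound.

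The second bound follows from $(\log y)^r\le(2r)^ry$ with $y=n\rho$ and $r=2^{O(k)}$. □

To pass to disks, we need to know that a shortest route cannot weave in and out of one disk many times.

**Proposition 8** *There is an absolute constant $c$ such that a shortest curve between two points, among curves avoiding finitely many given open unit disks, meets any open unit disk $D$ in at most $c$ intervals.*

*Proof* We use the standard description of such a curve $\gamma$ (Chew 1985; Fishkind et al. 2007). It is continuously differentiable and consists of finitely many segments and arcs of the obstacle circles. Parametrized by length, it has $|\gamma''|\le1$ almost everywhere.

Center $D$ at the origin and put $f:=(|\gamma|^2-1)/2$. Then $f''+f\ge(|\gamma|-1)^2/2\ge0$. For $a<x<b<a+\pi$, Sturm comparison gives
$$f(x)\sin(b-a)\le f(a)\sin(b-x)+f(b)\sin(x-a).$$
So two times in different intervals of $\gamma^{-1}(D)$ differ by at least $\pi$.

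Choose one time in each interval, and discard the first and the last. Let $r:=1/20$. If sufficiently many times remain, then by the pigeonhole principle two of them, $a$ and $b$, have $|\gamma(a)-\gamma(b)|<r$ and $|\gamma'(a)-\gamma'(b)|<r$.

Change coordinates so that $\gamma(a)=0$ and $\gamma'(a)=(1,0)$. The first coordinate of $\gamma(b+2r)$ is at least $-r+2r(1-r)-2r^2>0$, and similarly that of $\gamma(b-2r)$ is negative. Hence some point $y=\gamma(b+u)$ with $|u|\le2r$ lies on the vertical axis, and $|y|\le3r$.

The segment from $0$ to $y$ would shorten $\gamma$, so an obstacle disk $B$ meets it. Since $B$ contains neither end, its whole chord on the vertical axis lies within the segment. Its center is therefore within $6r$ of $(1,0)$ or of $(-1,0)$. But $\gamma(a\pm1)$ is within $1/2$ of $(\pm1,0)$, and $1/2+6r<1$. So $\gamma$ enters $B$, a contradiction. □

**Theorem 9** *Consider the disk problem with $n$ unit disks, arbitrary overlaps, probabilities and fees, and $|s-t|\ge1$. Suppose that some curve from $s$ to $t$ avoids all the disks. In $(2/\varepsilon)^{2^{O(k)}}n^{O(1)}$ operations we can find a policy with budget $k$ whose cost is at most $1+\varepsilon$ times the infimum over all such policies.*

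*Proof* Let $W$ consist of $s$, $t$, all intersection points of the circles, and $O(k/\varepsilon)$ points on each circle at spacing at most $\varepsilon/(6k)$. Any test point can be slid along its circle to a neighboring point of $W$ without entering a new disk. This adds at most $\varepsilon/3$ to the length of each branch, and every policy costs at least $1$. It therefore suffices to find a $(1+\varepsilon/3)$-optimal policy among those that test only at points of $W$.

Draw the circles, their common chords, their common tangent segments, the tangent segments from $W$ to the circles, and all segments between points of $W$. For every $S$, a shortest curve between two points of $W$ that avoids the disks outside $S$ lies in this drawing.

The drawing divides the plane into *cells*: points, open arcs (possibly straight), and open faces. Let $G$ have the cells as vertices, two being adjacent when one lies in the closure of the other. This graph is planar, and its size is polynomial in $n$, $k$ and $1/\varepsilon$. An edge between a point and an arc gets half the length of the arc. Edges at faces get length $\infty$. Label each cell by the disks containing it, and allow a test of $\alpha$ at the points of $W$ on its circle. Policies in $G$ are exactly the policies that test at $W$, with the same costs.

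We check that this is a planar scene. Given $A$, let a point be owned by the disk outside $A$ that covers it and has the nearest center, with ties broken by index. Ownership is constant on cells, because the common chords were drawn. The region owned by $\alpha$ is the intersection of its disk with half-planes. It is convex and contains the center $o_\alpha$, which gives (S1).

For (S2), let $|v-o_\alpha|\le1$, and let $x\ne v$ lie on the segment from $v$ to $o_\alpha$. Then $\alpha$ covers $x$, so $x$ has an owner $\beta$, and
$$|v-o_\beta|\le|v-x|+|x-o_\beta|\le|v-x|+|x-o_\alpha|\le1.$$
Equality throughout forces $o_\beta=o_\alpha$. Hence $\beta=\alpha$ or $\beta$ covers $v$, and the cells along the segment contain the required path. Proposition 8 gives (S3) with $\kappa=2c$.

Finally, follow the segment $st$, and detour along the boundary of each inaccessible region that it meets. After removing loops, this gives a zero-risk route of length at most $|s-t|+2\pi n$. Thus $\rho\le1+2\pi n$, and Theorem 7 applies. □

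Some comments on these theorems are in order.

1. The budget is never exceeded, and the benchmark is the best fully adaptive policy.
2. For fixed $\varepsilon$, the bound $(2/\varepsilon)^{2^{O(k)}}n^{O(1)}$ stays polynomial while $k$ grows as a small multiple of $\log\log n$.
3. The theorems classify the complexity of the problem. We do not claim that the algorithm is practical.
4. Proposition 8 uses the equality of the radii, and we leave unequal disks open.

We turn to lower bounds, all of which are for the graph problem without fees. We may assume that the agent stops on first reaching $t$. Unspecified lengths are zero. To obtain $d_{\mathcal A}(s,t)=1$, attach a new start vertex by a unit edge. We omit this unit from the costs below.

A *sure edge* is a probabilistic edge of probability $1$, which still consumes a test. Sure edges are only a convenience: lowering their probability to $1-\zeta$ changes the cost of any policy by at most $k\zeta$ times its longest branch.

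A *lottery at $v$* with probability $\lambda$ and deadline $d<k$ is a new $v,t$ path. Its first edge has probability $\lambda$, and its other $k-d$ edges are sure. To *play* the lottery is to test its first edge. The path can be completed only if that test is among the first $d$, in which case we call the play *timely*.

**Proposition 10** *Let $G_0$ be a connected graph with nonnegative integer lengths, distance function $d$, and diameter at most an integer $\Delta\ge1$. Let $V_1=\{s\},V_2,\ldots,V_r$ be disjoint nonempty vertex sets, $r\ge2$, and put*
$$T^*:=\min_{x_i\in V_i}\ 2\sum_{i<j}d(x_i,x_j).$$
*In polynomial time one can construct a graph problem, with $k=r^2+2$ and with $\rho$ and $1/\varepsilon$ polynomial in $r$ and $\Delta$, such that the cost of any $(1+\varepsilon)$-optimal policy determines $T^*$. It is planar if $G_0$ is drawn in a disk with the sets $V_i$ on disjoint boundary arcs.*

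*Proof* Let $M:=r(r-1)+1$. Choose a sequence $i_1,\ldots,i_M$ that starts and ends at $1$ and contains each ordered pair of distinct indices once as consecutive terms. Put $L:=M\Delta$, $\lambda:=1/(8LM^2)$ and $D:=L/\lambda$.

Add a vertex $t$ and a deterministic edge $st$ of length $D$. For each $i$ add a *room*, a vertex joined to every vertex of $V_i$ by a sure edge called a *gate*. For each $j\le M$ add a lottery at room $i_j$, with probability $\lambda$ and deadline $n_j:=j+|\{i_1,\ldots,i_j\}|$. The budget is $k=M+r+1$. In the planar case all of this can be drawn outside the disk.

One policy opens, as they are needed, the gates at an optimal choice of the $x_i$. It plays the lotteries in order, and takes the edge $st$ if all of them fail. It costs at most
$$D(1-\lambda)^M+T^*\le D(1-M\lambda)+T^*+\tfrac18.$$

Now take any policy. Its *quiet run* is the run on which all lotteries fail, and this has probability at least $1-M\lambda$. Suppose that it has $M'$ timely plays. To avoid the edge $st$, the agent needs a success in one of these plays, or else two successes. So it avoids that edge with probability at most $M'\lambda+M^2\lambda^2$. If $M'<M$, the cost is at least $D(1-M\lambda)+L-\frac18$, and $L\ge T^*$.

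If $M'=M$, the first $n_j$ tests of the quiet run include lotteries $1,\ldots,j$ and a gate into each of their rooms. That accounts for all $n_j$ tests. So the lotteries are played in order, with only one gate open at each room, and the quiet run walks at least $T^*$ inside $G_0$. The cost is then at least $D(1-M\lambda)-\frac18+(1-M\lambda)T^*$.

In both cases the cost is at least $D(1-M\lambda)+T^*-\frac14$. Taking $\varepsilon:=1/(8(D+1))$, we recover the integer $T^*$ by rounding. □

**Theorem 11** *Unless FPT = W[1], the following hold for the graph problem, for every computable $f$, even when $\rho\le n^{O(1)}$.*

*(i) No algorithm finds a $(1+\varepsilon)$-optimal policy on all graphs in time $f(k,\varepsilon)n^{O(1)}$.*

*(ii) No algorithm finds an optimal policy on all planar graphs in time $f(k)n^{O(1)}$.*

*Proof* We reduce from the W[1]-hard problem of deciding whether a graph $\Gamma$ on $\{0,\ldots,N\}$ has a clique of size $q$ (Downey and Fellows 1995).

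(i) Let $r:=q+1$, and let $V_2,\ldots,V_r$ be copies of the vertex set of $\Gamma$. Join vertices of different copies by a unit edge when they are adjacent in $\Gamma$, and join $s$ to all of them by unit edges. Then $T^*=r(r-1)$ exactly when the clique exists. Since we may take $\Delta=2$, the numbers $k$ and $\varepsilon$ in Proposition 10 depend only on $q$.

(ii) Let $e(x,y)$ be $0$ if $xy$ is an edge of $\Gamma$, and $1$ otherwise. For $x_i,x_i'\in\{0,\ldots,N\}$, with $i\le q$, put
$$\Psi:=(q^2N^2+1)\sum_i(x_i+x_i'-N)^2+\sum_{i<j}\bigl[e(x_i,x_j)+2(x_i+x_i'-N)x_j\bigr].$$
If some $x_i+x_i'\ne N$, then $\Psi>0$. So $\min\Psi\le0$ exactly when the clique exists.

The function $\Psi$ is a sum of functions of at most two variables. For each pair of variables the mixed second differences are nonnegative, because those of $e$ are at least $-2$. Rename the variables $y_2,\ldots,y_r$, where $r:=2q+1$. Summing the mixed differences gives
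$$\Psi=\sum_{i<j}\ \sum_{a,b=1}^N\omega_{ijab}\,\mathbf 1_{y_i\ge a}\mathbf 1_{y_j\ge b}+\text{(functions of one variable)},$$
with nonnegative integers $\omega_{ijab}$ of polynomial size.

We realize this with the usual planar representation of a circular split metric (see Dress and Huson 2004). On a circle mark $s$ and, on $r-1$ disjoint arcs, points $0,\ldots,N$ in clockwise order. For each $(i,j,a,b)$, draw a chord of weight $(r-1)\omega_{ijab}$ from the gap before $a$ on arc $i$ to the gap before $b$ on arc $j$. Keep the chords in general position.

Let $G_0$ be the dual graph of this subdivision of the disk, each edge having the weight of the chord it crosses. Attach each marked point to its face by a pendant edge, and let $V_i$ be the set of points on arc $i$. The distance between two faces is the total weight of the chords separating them. Indeed, each such chord must be crossed, and a straight segment crosses no others.

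Suppose that a chord has $u$ of the $r$ chosen points on one side. It then separates $u(r-u)$ pairs. For the chord $(i,j,a,b)$ we may write $u=\text{const}+\mathbf 1_{y_i\ge a}-\mathbf 1_{y_j\ge b}$. Hence $u(r-u)$ equals $2\,\mathbf 1_{y_i\ge a}\mathbf 1_{y_j\ge b}$ plus functions of one variable.

Each chosen pendant edge is counted $r-1$ times. We can therefore choose nonnegative integer pendant lengths, of polynomial size, so that the sum of the pairwise distances is $2(r-1)\Psi$ plus a known constant. Proposition 10 completes the reduction. □

Our last result concerns the double exponential. Its proof uses values of $\varepsilon$ that are exponentially small in $k$, so it says nothing about a fixed $\varepsilon$.

**Theorem 12** *Under the Exponential Time Hypothesis, no algorithm that takes $k$ and $\varepsilon$ as input finds a $(1+\varepsilon)$-optimal policy for the planar graph problem in time $(2/\varepsilon)^{2^{o(k)}}n^{O(1)}$. This holds even if $\rho\le n^{O(1)}$ and deleting $t$ leaves a tree.*

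*Proof* Suppose we are given at least $r$ subsets of $\{0,\ldots,U-1\}$, where $U=2^b$ and $r,b\ge1$, and must decide whether $r$ of them cover it. Put $k:=2r+2b+1$, $\eta:=2^{-10k}$ and $v_j:=U+j$. Build the following graph.

- Join $s$ to $t$ by a deterministic edge of length $2U$.
- For each given set, add a room joined to $s$ by a sure gate. Put a lottery there with probability $\eta^2$ and deadline $2r$. For each member $j$ of the set, join the room to $t$ by a *bet*, an edge of probability $\eta^3v_j$ and length $v_j/2$.
- Add a complete binary tree of depth $b$ rooted at $s$. The link to a left child is a *coin*, an edge of probability $1/2$, followed by a sure edge. The link to a right child is one sure edge. Number the leaves $0,\ldots,U-1$ from the left, and join leaf $j$ to $t$ by a deterministic edge of length $v_j$.

Let $J$ be the leftmost leaf that the coins leave reachable. It is uniformly distributed. Write $v:=v_J$, and note that
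$$v_j(v-v_j/2)=\tfrac12\bigl(v^2-(J-j)^2\bigr).$$
Put $C_0:=\mathbb E[v-r\eta^2v-\eta^3v^2/2]$ and $\xi:=2Uk^2\eta^4$. Then $\xi\le\eta^3/(8U)$.

Suppose that a cover exists. The agent opens its $r$ rooms and plays their lotteries. If all fail, it finds leaf $J$ with $2b$ tests and then tries a bet on $J$, with that leaf as the fallback. The cost is $(1-\eta^2)^r\,\mathbb E[v-\eta^3v^2/2]\le C_0+\xi$.

Suppose that no cover exists. Take any policy, and condition on all the coins. The quiet run is now the one on which all lotteries and bets fail. Let it have cost $L\ge v$ and $r'$ timely plays. Each timely play needs its own gate, so $r'\le r$.

Let $p_1,p_2,\ldots\le\eta^2$ be the probabilities of the lotteries and bets tested on the quiet run. That run occurs with probability at least $1-\sum p_i$. The $i$th of these tests is the only success among lotteries and bets with probability at least $p_i(1-k\eta^2)$. The cost in that event is at least $0$ for a timely play, $v$ for a late play, and $v_j/2$ for a bet on $j$. Adding these contributions and averaging over the coins, the cost is at least $C_0-\xi+\mathbb E\Phi$, where
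$$\Phi:=\frac{L-v}{2}+\eta^2(r-r')v+\frac{\eta^3}{2}\Bigl[v^2-\sum_{\text{bets }j}\bigl(v^2-(J-j)^2\bigr)\Bigr].$$
The sum is over the bets of the quiet run. The first two terms are nonnegative, and the third is at least $-2kU^2\eta^3$.

First suppose that some outcome of the coins gives $L>v$ or $r'<r$. The same then holds for all outcomes that agree with it on the tested coins and on the $b$ coins determining $J$. These outcomes have probability at least $2^{-2k}$. Since $L-v$ is an integer, $\mathbb E\Phi\ge2^{-2k}\eta^2-2kU^2\eta^3\ge\eta^3$.

Otherwise $L=v$ and $r'=r$ always. The first $2r$ tests then open $r$ rooms and play their lotteries, so these rooms do not depend on the coins. The quiet run tests every edge on the tree path to $J$. It also tests the coin at each right turn of that path, since otherwise it would miss a better leaf when that coin is open.

These are $2b$ further tests. So at most one bet is made, and it is made from one of the $r$ rooms. Hence $\Phi\ge0$ always, and $\Phi\ge\eta^3/2$ when $J$ is not covered by the corresponding sets. Thus $\mathbb E\Phi\ge\eta^3/(2U)$.

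In both cases the cost is at least $C_0+3\eta^3/(8U)$. Therefore $\varepsilon:=\eta^3/(16U^2)=2^{-O(k)}$ suffices to decide the covering problem.

Finally, the Exponential Time Hypothesis implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo et al. 2001). Split the variables of such a formula evenly into $r:=\lceil\log M\rceil$ groups. For each assignment to a group, form a set containing the clauses it satisfies and one element naming the group. Pad the universe to a power of two with elements that belong to every set.

Then $r$ sets cover the universe exactly when the formula is satisfiable. Here $k=O(\log M)$ and $n=2^{O(M/\log M)}$, so the supposed algorithm would decide satisfiability in time $2^{o(M)}$. □
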